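# Distributed Computation of Local Minimizers of Nonsmooth DC Programs with Random Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization, over a time-varying digraph, of a sum of private smooth losses plus a difference-of-convex (DC) penalty whose two components may both be nonsmooth. The feasible set is a compact convex body. The data are random, in the sense that the gradient of the total loss at each point has a bounded density; an arbitrarily small random linear term is enough. We give a randomized variant of the DSparsA algorithm of Sun and Scutari, with several consensus rounds per iteration, and prove that it converges almost surely to an isolated *local minimizer*. No weak convexity, semialgebraicity, Łojasiewicz inequality or second-order smoothness is assumed. With a fixed tolerance and with probability at least $1-\delta$, all but $C\log(1/\epsilon)$ iterates lie within $C\epsilon$ of a local minimizer. The constant $C$ is uniform over all problems obeying given bounds, but it depends on $\delta$ and grows very rapidly with the dimension. The proofs rest on a quantitative Sard theorem for DC functions.

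**Index Terms:** DC programming, distributed statistical learning, local minimizers, sparse representation, time-varying network.

## 1. Introduction

Many effective sparsity penalties are differences of convex functions. When the data are divided among $I$ agents, learning with such a penalty means solving

$$\min_{x\in\mathcal K}\; U(x)\triangleq\underbrace{\sum_{i=1}^I f_i(x)}_{F(x)}+\lambda\big(G^+(x)-G^-(x)\big).\tag{P}$$

Here $f_i$ is a smooth loss known only to agent $i$, the functions $G^\pm$ are convex, $\lambda>0$, and $\mathcal K\subset\mathbb R^m$ is convex. Sun and Scutari [1] proposed DSparsA for (P) on time-varying digraphs, and established convergence to d-stationary points when $G^-$ has a Lipschitz gradient; see also [2].

A d-stationary point can still be a saddle. Moreover, smoothness of $G^-$ excludes the $\ell_1-\ell_2$ penalty [3], one of the examples motivating [1]. We ask whether successive convex approximation can deliver an actual local minimizer for the whole DC class. There are three obstacles: i) when both $G^+$ and $G^-$ are nonsmooth, the iteration can stall at points that are not even d-stationary; ii) general convex functions have no piecewise smooth structure on which to linearize the dynamics; and iii) agents with almost equal iterates can select very different subgradients of $G^-$.

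The classical DC algorithm (DCA) [4] guarantees only that limit points are critical. Convergence of its whole sequence is usually derived from a Łojasiewicz inequality [5]. The methods of [6, 7] reach d-stationarity when $G^-$ is a finite maximum of smooth functions.

Saddle avoidance is well understood for $C^2$ objectives, both centrally [8, 9] and over networks [10]. The nonsmooth theory relies on active manifolds [11]–[14]. It gives convergence to local minimizers for almost every linear perturbation of a function that is semialgebraic (or definable) and is also weakly convex or Clarke regular. A concave kink destroys the last two properties. Bianchi, Hachem and Schechtman [13] left the case without weak convexity open for the stochastic subgradient method, and recent examples show that this method can then be attracted to non-minimizers [15, 16].

In this paper we treat arbitrary convex $G^\pm$ on a compact convex body, under a density condition on the data. We prove three results.

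1. Almost surely, (P) has finitely many critical points. Each is either a strict local minimizer or a point from which $U$ decreases at least quadratically along some sequence (Theorem 1).
2. A variant of DSparsA, in which each agent returns a *random approximate* solution of its convex subproblem, converges almost surely to a local minimizer (Theorem 2). It never evaluates $U$, and its randomization vanishes.
3. With a fixed tolerance and with any prescribed confidence, the same method comes within $O(\epsilon)$ of a local minimizer in $O(\log(1/\epsilon))$ iterations, with dimension-dependent constants (Theorem 3).

To our knowledge, these are the first guarantees of convergence to local minimizers for a DCA-type method on general DC programs, even with one agent. They concern the algorithm below, and make no claim about the stochastic subgradient method.

The main tool is Theorem 4. It says that, at every accuracy, the approximately critical points occupy a bounded expected number of cells in a metric adapted to the problem. Its proof adapts the cap-packing idea of Ewald, Larman and Rogers [17]. Following Pavlica and Zajíček [18], Fu, Pokorný and Rataj [19] used that idea to bound the Minkowski content of the subdifferential graph of a DC function. Their bound already gives generic finiteness of Clarke critical points under linear perturbations. We need, in addition, control of approximate criticality and of function values at every scale, in the spirit of Yomdin's theorem for smooth maps [20]. This control replaces both the stable manifold theorem and the Łojasiewicz inequality.

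## 2. Distributed Learning Model

**Assumption A (Problem setup).**

- **(A1)** $\mathcal K$ is compact and convex, with nonempty interior.
- **(A2)** Each $f_i:\mathbb R^m\to\mathbb R$ has an $L$-Lipschitz gradient.
- **(A3)** $G^+:\mathcal K\to\mathbb R$ is convex and continuous, and $G^-:\mathbb R^m\to\mathbb R$ is convex.

Unbounded feasible sets are treated in Corollary 2. Condition A3 covers the SCAD, logarithmic and exponential penalties of [1], as well as those in Table 1.

| Penalty | $G^+(x)$ | $G^-(x)$ |
|---|---|---|
| $\ell_1-\ell_2$ [3] | $\lVert x\rVert_1$ | $\lVert x\rVert_2$ |
| Capped $\ell_1$ | $\lVert x\rVert_1$ | $\sum_j\max(\lvert x_j\rvert-a,0)$ |
| Trimmed $\ell_1$ | $\lVert x\rVert_1$ | sum of the $k$ largest $\lvert x_j\rvert$ |

*Table 1. DC penalties with two nonsmooth components.*

**Network topology.** In each communication round, the agents exchange messages along the edges of a digraph, which includes all self-loops and may change from round to round. Each agent knows $I$ and its current out-degree.

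**Assumption B (On the graph connectivity).** For some integer $B$ and every $k\ge0$, the union of the digraphs of rounds $kB,\dots,(k+1)B-1$ is strongly connected.

**Assumption C (On the data).** The objects $\mathcal K,G^\pm,\lambda,L$ are deterministic, and the $f_i$ are random. There are constants $M,\omega$ such that $\|\nabla f_i(0)\|\le M$ for all $i$ and, for each $x\in\mathcal K$, the vector $\nabla F(x)$ has a density bounded by $\omega$.

We enlarge $M$ so that it also bounds $\max_{\mathcal K}\|x\|$, the oscillation of $\lambda G^+$ on $\mathcal K$, and the Lipschitz constant of $\lambda G^-$ on the unit neighborhood of $\mathcal K$.

**Example #1 (Linear perturbation).** Take any instance satisfying Assumption A, and let one agent add $\langle v,x\rangle$ to its loss. Assumption C holds if $v$ is uniform on a ball, however small. Theorems 1 and 2 therefore hold for Lebesgue-almost every linear perturbation of every such instance.

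**Example #2 (Sparse linear regression).** Let $f_i(x)=\|A_ix-b_i\|^2$, and let $A,b$ be the stacked data. If $A$ has full column rank and $b$ has a bounded, compactly supported density, Assumption C holds. Theorems 1 and 2 therefore hold for almost every $b$, with no added perturbation. Corollary 2 considers underdetermined systems.

Fix a deterministic $\tau>0$ with $\tau\ge IL$, and set

$$g=\lambda G^++\tau\|\cdot\|^2,\qquad h_i=\lambda G^-+\tau\|\cdot\|^2-If_i,\qquad h=\frac1I\sum_i h_i,$$

with $g=+\infty$ outside $\mathcal K$. These functions are $\tau$-strongly convex, and $U=g-h$ on $\mathcal K$. For a convex function $\varphi$ with conjugate $\varphi^*$, write

$$e_\varphi(x,q)=\varphi(x)+\varphi^*(q)-\langle q,x\rangle\ge0,\qquad \partial_t\varphi(x)=\{q:e_\varphi(x,q)\le t\}.$$

The gap $e_\varphi$ is convex in each argument separately, and

$$e_\varphi(y,q)-e_\varphi(x,q)=\varphi(y)-\varphi(x)-\langle q,y-x\rangle.\tag{1}$$

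Each $q\in\mathbb R^m$ defines a convex majorant of $U$ on $\mathcal K$:

$$U_q(x)\triangleq g(x)-\langle q,x\rangle+h^*(q)=U(x)+e_h(x,q)=\min U_q+e_g(x,q).\tag{2}$$

**Definition 1 (Criticality).** A point $x\in\mathcal K$ is *$t$-critical* if $\partial_tg(x)\cap\partial_th(x)\ne\emptyset$. It is *critical* if it is $0$-critical.

Let $\mathcal M$ be the set of local minimizers of (P). Every $x\in\mathcal M$ is critical, since it minimizes $U_q$ for each $q\in\partial h(x)$.

## 3. Algorithm Design

Each agent keeps a local copy $x_{(i)}^n\in\mathcal K$. An iteration uses two operations.

**Step 1: Randomized local SCA.** Given an estimate $q$ of a subgradient of $h$, the successive convex approximation (SCA) step minimizes $g(x)-\langle q,x\rangle$. With exact information and smooth $G^-$, this is the subproblem of DSparsA with linearized surrogates. Its $t$-optimal solutions form the convex body

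$$\Sigma_t(q)=\{x\in\mathcal K:e_g(x,q)\le t\}.$$

Our agents draw a point uniformly from this body or from a comparable set. The constant $\theta\ge1$ in Algorithm 1 fixes the allowed slack.

**Step 2: Information mixing.** We use push-sum. Agent $i$ starts with a pair $(u_i,1)$. In each round it divides its pair equally among its out-neighbors and sums the pairs it receives. Its output is the ratio of the two components.

Under Assumption B, there are $c_0>0$ and $\rho\in(0,1)$, depending only on $m,I,B$, such that $r$ rounds begun at any time give outputs within $c_0\rho^r\max_j\|u_j\|$ of the mean of the $u_j$ [21, Lemma 1]. Each output is a convex combination of the $u_j$.

> **Algorithm 1: Randomized DSparsA**
>
> **Data:** points $x^0_{(i)}\in\mathcal K$, tolerances $t_n>0$, and integers $r_n\ge1$. Set $n=0$.
>
> **[S.1]** Each agent picks $s_i^n\in\partial h_i(x_{(i)}^n)$.
>
> **[S.2]** The agents run $r_n$ push-sum rounds on the $s_i^n$, and obtain $q_{(i)}^n$.
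>
> **[S.3]** Each agent independently draws $\tilde x_{(i)}^n$ uniformly from a set $\mathcal S_i^n$ satisfying $\Sigma_{t_n}(q_{(i)}^n)\subseteq\mathcal S_i^n\subseteq\Sigma_{\theta t_n}(q_{(i)}^n)$.
>
> **[S.4]** The agents run $r_n$ push-sum rounds on the $\tilde x_{(i)}^n$, and obtain $x_{(i)}^{n+1}$.
>
> **[S.5]** Set $n\leftarrow n+1$ and go to [S.1].

The initial points, subgradients and sampling sets may be any measurable functions of the data and the past.

**Assumption D (On the tuning).** As $n\to\infty$,

$$t_n\downarrow0,\qquad \Big(1-\frac{t_{n+1}}{t_n}\Big)\log\frac1{t_n}\to0,\qquad \frac{r_n}{\log(1/t_n)}\to\infty.$$

**Theorem 1 (Landscape).** *Under Assumptions A and C, almost surely (P) has finitely many critical points. Each critical point $x^*$ is either a strict local minimizer or satisfies*

$$\liminf_{\mathcal K\ni x\to x^*}\frac{U(x)-U(x^*)}{\|x-x^*\|^2}<0.$$

**Theorem 2 (Convergence).** *Under Assumptions A–D, for almost every realization of the data and every initialization, the following holds with probability one. All the sequences $(x_{(i)}^n)_n$ converge to the same point, and this point is an isolated local minimizer of (P).*

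**Theorem 3 (Rate).** *Let Assumptions A–C hold, and let $\delta\in(0,1)$. There is a constant $C=C(m,I,B,\tau,\theta,M,\omega,\delta)$ with the following property. For $\epsilon\in(0,1/2]$, run Algorithm 1 with $t_n=\epsilon^2$ and $r_n=\lceil C\log(1/\epsilon)\rceil$. With probability at least $1-\delta$ over the data and the draws,*

$$\max_i\operatorname{dist}(x_{(i)}^n,\mathcal M)\le C\epsilon$$

*for all but at most $C\log(1/\epsilon)$ indices $n\ge0$.*

On the event in Theorem 3, the first such iterate is reached within $O(\log^2(1/\epsilon))$ communication rounds. No curvature or nondegeneracy constant of the instance enters $C$. The proof does give a very large dependence on $m$, so the theorem is not a claim of tractability in high dimension.

### 3.1. Discussion

**On the sampling step.** Suppose $\mathcal K$ is a box and $G^+$ is a multiple of $\|\cdot\|_1$, as in Table 1. The subproblem then separates. Each coordinate can be drawn from the interval of $t_n$-optimal solutions of its scalar problem, whose endpoints have a closed form. This rule is admissible with $\theta=m$, and it costs $O(m)$ operations.

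**On the need for randomization.** Take the $\ell_1-\ell_2$ penalty, with $0\in\operatorname{int}\mathcal K$ and $0<\|\nabla F(0)\|_\infty\le\lambda$. The exact iteration with the subgradient $0\in\partial G^-(0)$ never leaves the origin. Yet $U$ decreases linearly from the origin along a coordinate axis.

**On the tuning.** Assumption D allows $t_n=(n+2)^{-\nu}$ with $\nu>0$, and $t_n=\exp(-(n+1)^\nu)$ with $0<\nu<1/2$. The choice $r_n=\lceil\log^2(1/t_n)\rceil$ needs no knowledge of $B$. Unlike the method of [1], ours uses a growing number of rounds per iteration.

**On error bounds.** Random data do not restore the usual error bounds. Let $\varphi'$ be the Cantor function of a symmetric Cantor set in $\mathcal K=[0,1]$ whose level-$k$ intervals have length $\ell_k=4^{-k!}$, $k\ge1$. Take $\lambda G^+=2\varphi$, $\lambda G^-=\varphi$ and $F(x)=-vx$. For every nondyadic $v\in(0,1)$ there is one critical point $x^*$.

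Consider the sibling of the level-$k$ interval containing $x^*$, for $k\ge2$. On it, $\varphi'$ takes two values $\sigma_1,\sigma_2$ with $2\sigma_1-\sigma_2=v$, so its points are $\ell_k$-critical. Their distance from $x^*$ is at least $\ell_k^{1/k}/2$. Thus no power of $t$ bounds the distance from $t$-critical points to critical points.

**Further consequences.** The first corollary concerns the classical deterministic method, for which the standard worst-case bound is $O(1/t)$ iterations.

**Corollary 1 (Exact DCA).** *Let Assumptions A and C hold, and let $x^{n+1}=\arg\min U_{q^n}$ with $q^n\in\partial h(x^n)$ and $x^0\in\mathcal K$. For $t\in(0,1]$, the number of iterates that are not $t$-critical is bounded, simultaneously for all runs, by a random variable of mean $O(\log(2/t))$. The implied constant depends only on $m,I,\tau,M,\omega$.*

**Corollary 2 (Localization).** *Let Assumptions A, B and D hold, except that $\mathcal K$ is closed and possibly unbounded.*

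*(a) Under Assumption C, almost surely the run is unbounded or converges to an isolated local minimizer.*

*(b) For the losses of Example #2, drop the rank condition and Assumption C. For almost every $(A,b)$ with $2I\max_i\|A_i\|^2<\tau$, the following holds almost surely: if the agents converge to a common point $x^*$, then $x^*$ is an isolated local minimizer or $Ax^*=b$.*

## 4. Convergence Analysis

We write $|S|$ for the volume of a set, and $\mathbb B_r$ for the closed ball of radius $r$ about the origin. John's theorem states that every convex body $D\subset\mathbb R^m$ satisfies $z+E\subseteq D\subseteq z+mE$ for some point $z$ and some ellipsoid $E$ centered at the origin.

Let $\Delta$ be a deterministic bound on the oscillation of $U$ on $\mathcal K$. Put $\beta=5\theta$ and $T=2\Delta+2\beta$.

### 4.1. A metric adapted to the problem

For $t>0$ define

$$d_t(x,y)=\sup_{q\in\mathbb R^m}\left|\log\frac{t+e_h(x,q)}{t+e_h(y,q)}\right|.$$

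This is a version of Thompson's metric [22]. It is symmetric, satisfies the triangle inequality, and obeys $d_t\le d_{\beta t}+\log\beta$.

**Lemma 1.** *The function $d_t$ is finite and continuous. Moreover:*

*(a) If $d_t(x,y)\le R$, then $\|x-y\|\le\sqrt{2e^Rt/\tau}$.*

*(b) If $d_t(x,y)\le R$ and $0\le\eta\le e^{-R}/6$, then $d_t(y+\eta(x-y),y)\le6\eta e^R$.*

*(c) A $d_t$-ball of radius $R$ can be covered by at most $(1+16e^{2R}/\varepsilon)^m$ sets of $d_t$-diameter at most $\varepsilon$.*

*Proof.* Fix $y$ and $q_y\in\partial h(y)$, and set

$$\|u\|_y=\sup_q\frac{|\langle q-q_y,u\rangle|}{t+e_h(y,q)}.$$

Since $h$ is finite, $e_h(y,q)\ge\|q\|-\text{const}$, so this is a finite norm. By (1),

$$e_h(x,q)-e_h(y,q)=e_h(x,q_y)-\langle q-q_y,x-y\rangle.\tag{3}$$

Therefore

$$\left|\frac{t+e_h(x,q)}{t+e_h(y,q)}-1\right|\le\frac{e_h(x,q_y)}t+\|x-y\|_y.\tag{4}$$

This inequality and its counterpart with $x,y$ exchanged give finiteness and continuity.

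Now let $d_t(x,y)\le R$. Then $\frac\tau2\|x-y\|^2\le e_h(x,q_y)\le e^Rt$, which proves (a). Equation (3) also gives $\|x-y\|_y\le2e^R$. By convexity, the right side of (4) at $y+\eta(x-y)$ is at most $3\eta e^R\le1/2$. This proves (b).

For (c), let $x,x'$ lie in the $d_t$-ball of radius $R$ about $y$, and take $q'\in\partial h(x')$. For every $q$,

$$\begin{aligned}e_h(x',q)-e_h(x,q)&\le\langle q'-q,x'-x\rangle\\&\le\|x'-x\|_y\big(2t+e_h(y,q')+e_h(y,q)\big)\\&\le2e^R\|x'-x\|_y\big(t+e_h(x,q)\big).\end{aligned}$$

By symmetry, $d_t(x,x')\le2e^R\|x-x'\|_y$. Cover the $\|\cdot\|_y$-ball of radius $2e^R$ by $\|\cdot\|_y$-balls of radius $\varepsilon e^{-R}/4$. The usual volume bound on their number gives (c). ∎

### 4.2. A quantitative Sard theorem

Write $h=\bar h-\Phi$, where

$$\bar h=\lambda G^-+\tfrac{3\tau}2\|\cdot\|^2,\qquad \Phi=F+\tfrac\tau2\|\cdot\|^2.$$

The function $\bar h$ is deterministic. The function $\Phi$ is convex and has a $2\tau$-Lipschitz gradient. Choose a deterministic $\Lambda$ such that $\partial_Th(x)$ and $\partial_{2T}\bar h(x)$ lie in $\mathbb B_\Lambda$ for all $x\in\mathcal K$. It can be taken to depend only on $I,\tau,M,T$.

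**Theorem 4.** *Let Assumptions A and C hold. For each $t\in(0,T]$ there is an integer-valued function $N_t$ of the data with*

$$\mathbb E N_t\le C_0\triangleq\omega\,(640m^2\Lambda)^m|\mathbb B_1|$$

*such that the $t$-critical points are covered by at most $N_t$ closed subsets of $\mathcal K$, called $t$-cells. Each $t$-cell has $d_t$-diameter at most $2\log(31m)$, and $U$ oscillates on it by at most $64mt$.*

*Proof.* **A deterministic packing.** Define

$$P_s(x)=\partial_sg(x)\cap\mathbb B_\Lambda,\qquad Q_s(x)=\partial_s\bar h(x),\qquad X=\{x\in\mathcal K:P_t(x)\ne\emptyset\}.$$

For $x\in X$, the set $D(x)=P_{2t}(x)+Q_{2t}(x)$ is compact, convex, and contained in $\mathbb B_{2\Lambda}$. By strong convexity of $\bar h$, it contains a ball of radius $\sqrt{\tau t}$. Let $z_x+E_x$ be its John ellipsoid. Then

$$D(x)-D(x)\subseteq2mE_x,\qquad \mathbb B_{\sqrt{\tau t}}\subseteq mE_x.\tag{5}$$

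Call $z_x+\frac12E_x$ the *core* of $x$. Choose a maximal family of points $x_j\in X$ with pairwise disjoint cores. The family is finite by (5), and it does not depend on the data. It satisfies

$$\sum_j|E_{x_j}|\le2^m|\mathbb B_{2\Lambda}|.\tag{6}$$

Assign each $x\in X$ to some $x_j$ whose core meets the core of $x$.

**Points whose cores meet.** Suppose the cores of $x,y\in X$ share a point $z$. Put $\varphi=g+\bar h$, and consider the affine function

$$a(w)=\varphi(y)-\varphi(x)-\langle w,y-x\rangle.$$

Since $D(x)\subseteq\partial_{4t}\varphi(x)$, we have $a\ge-4t$ on $D(x)$. Since $z\in\partial_{4t}\varphi(y)$, we have $a(z)\le4t$. Also $z+\frac12E_x\subseteq D(x)$. Together these facts give

$$|\langle u,y-x\rangle|\le16t\quad\text{for all }u\in E_x.\tag{7}$$

By (5), it follows that $\|y-x\|\le16m\sqrt{t/\tau}$.

Because $D(x)\subseteq z+(m+\frac12)E_x$, inequality (7) also gives $a\le(16m+12)t$ on $D(x)$. Take $p\in P_{2t}(x)$ and $q\in Q_{2t}(x)$. Then $a(p+q)$ is the sum of the two expressions in (8), and each of them is at least $-2t$. Hence

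$$g(y)-g(x)-\langle p,y-x\rangle\le30mt,\qquad \bar h(y)-\bar h(x)-\langle q,y-x\rangle\le30mt.\tag{8}$$

With $\kappa=32m$, identity (1) yields

$$P_{2t}(x)\subseteq P_{\kappa t}(y),\qquad Q_{2t}(x)\subseteq Q_{\kappa t}(y).\tag{9}$$

If $p\in\partial_th(x)$, then $p+\nabla\Phi(x)\in Q_t(x)$. Convexity of $\Phi$ and (8) therefore give

$$h(y)-h(x)-\langle p,y-x\rangle\le30mt\quad\text{for all }p\in\partial_th(x).\tag{10}$$

The left side of (10) is affine in $p$, and it is nonnegative at any $p_x\in\partial h(x)$. If $s=e_h(x,p)>t$, apply (10) at $p_x+(t/s)(p-p_x)\in\partial_th(x)$. This bounds the left side at $p$ by $30ms$. Thus, for every $p$,

$$t+e_h(y,p)\le31m\big(t+e_h(x,p)\big).$$

Exchanging $x$ and $y$, we obtain $d_t(x,y)\le\log(31m)$.

**The cells.** Let $x$ be $t$-critical, and take $p\in\partial_tg(x)\cap\partial_th(x)$. Then $p\in P_t(x)$, so $x\in X$. Let $x_j$ be the point assigned to $x$. We have

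$$U(x_j)-U(x)=\big[g(x_j)-g(x)-\langle p,x_j-x\rangle\big]-\big[h(x_j)-h(x)-\langle p,x_j-x\rangle\big].$$

By (8) and (10), both brackets lie in $[-t,30mt]$. Define the $j$-th cell as the closure of the set of $t$-critical points assigned to $x_j$. It has the stated diameter and oscillation.

**Counting nonempty cells.** Fix deterministic $p_j\in P_t(x_j)$ and $q_j\in Q_t(x_j)$. With $x,p$ as above, put $q=p+\nabla\Phi(x)\in Q_t(x)$. By (9) and convexity of the gaps,

$$p_j+\frac{p-p_j}\kappa\in P_{2t}(x_j),\qquad q_j+\frac{q-q_j}\kappa\in Q_{2t}(x_j).$$

By (5), both $p-p_j$ and $q-q_j$ lie in $2m\kappa E_{x_j}$. Moreover $\|\nabla\Phi(x_j)-\nabla\Phi(x)\|\le\kappa\sqrt{\tau t}$, so this difference lies in $m\kappa E_{x_j}$. The $j$-th cell can therefore be nonempty only if

$$\nabla F(x_j)+\tau x_j\in q_j-p_j+5m\kappa E_{x_j}.\tag{11}$$

Let $N_t$ count the indices $j$ satisfying (11). Both $x_j$ and the set on the right are deterministic. By Assumption C, the probability of (11) is at most $\omega(160m^2)^m|E_{x_j}|$. Summing over $j$ and using (6) proves the theorem. ∎

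For $t\in(0,1]$, put

$$\Xi_t=\sum_{j\ge0:\;2^jt\le T}N_{2^jt},\qquad\text{so that}\qquad \mathbb E\,\Xi_t\le C_0\log_2(2T/t).\tag{12}$$

By Fatou's lemma, for almost every realization of the data there is an integer $N$ such that

$$N_{\beta2^{-k}}\le N\quad\text{and}\quad\Xi_{2^{-k}}\le Nk\qquad\text{for infinitely many }k.\tag{13}$$

We call these values of $k$ *good*.

### 4.3. The landscape

In Lemmas 2–5 and Proposition 1, we fix the data, a number $t\in(0,1]$, and an integer $N\ge N_{\beta t}$. Let $\mathcal C$ be the set of $\beta t$-critical points, and write $d=d_t$.

Every connected subset of $\mathcal C$ has $d$-diameter at most

$$R\triangleq N\big(2\log(31m)+\log\beta\big).$$

Indeed, the distance from one of its points maps such a subset onto an interval, and this interval is covered by $N$ intervals of length $R/N$.

By Lemma 1(c), there is an integer $J=J(m,\theta,N)$ such that $\mathcal C$ is covered by fewer than $J/2$ sets of $d$-diameter at most $1/100$.

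**Lemma 2 (A short way out).** *Suppose no local minimizer is within $d$-distance $R$ of $x\in\mathcal K$. Then there are points $y_0=x,y_1,\dots,y_r\in\mathcal K$, with $r<J$, such that*

$$U(y_j)<U(x)+t/8,\qquad d(y_j,y_{j+1})\le1/100,\qquad y_r\notin\mathcal C.$$

*Proof.* Let $\Omega$ be the connected component of $\{y\in\mathcal K:U(y)<U(x)+t/8\}$ that contains $x$. It is open relative to $\mathcal K$. A minimizer of $U$ on its closure has value at most $U(x)$, so it belongs to $\Omega$ and is a local minimizer of (P). By hypothesis, $\Omega$ has $d$-diameter greater than $R$. Hence $\Omega\not\subseteq\mathcal C$.

Since $\Omega$ is connected and $d$ is continuous, some finite chain in $\Omega$, with steps of $d$-length at most $1/100$, joins $x$ to a point outside $\mathcal C$. Take a shortest such chain. Then $y_0,\dots,y_{r-1}\in\mathcal C$, and nonconsecutive points are more than $1/100$ apart. Each of the small sets covering $\mathcal C$ contains at most two of these points. Thus $r<J$. ∎

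**Proof of Theorem 1.** Fix data satisfying (13), and let $t=2^{-k}$ with $k$ good. By Theorem 4 and Lemma 1(a), the critical points lie in $N$ sets of Euclidean diameter $O(\sqrt t)$. Letting $k\to\infty$ shows that there are at most $N$ of them. In particular, all local minimizers are isolated, and hence strict.

Let $x^*\notin\mathcal M$ be critical. For large good $k$, Lemma 1(a) shows that Lemma 2 applies to $x^*$. It gives $y\notin\mathcal C$ with $U(y)<U(x^*)+t/8$ and $\|y-x^*\|=O(\sqrt t)$. The implied constant does not depend on $k$.

Take $q\in\partial h(y)$. Then $\gamma=e_g(y,q)>t$, and the minimizer $\hat y$ of $U_q$ satisfies $\|\hat y-y\|\le\sqrt{2\gamma/\tau}$. For $y'=y+(t/\gamma)(\hat y-y)$, convexity and (2) give

$$U(y')\le U_q(y')\le U(y)-t<U(x^*)-7t/8,\qquad \|y'-y\|\le\sqrt{2t/\tau}.$$

Thus $\|y'-x^*\|=O(\sqrt t)$, and the lower limit in the theorem is negative. ∎

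### 4.4. Descent of the algorithm

Define

$$\bar x^{n+1}=\frac1I\sum_i\tilde x_{(i)}^n,\qquad q^n=\frac1I\sum_is_i^n,\qquad \gamma_n=e_g(\bar x^n,q^n).$$

Let $\mathcal F_n$ be the history just before the draws of iteration $n$. Call iteration $n\ge1$ *accurate* if

$$e_h(\bar x^n,q^n)\le t/100\qquad\text{and}\qquad\bar x^{n+1}\in\Sigma_{4\theta t}(q^n).\tag{14}$$

Call it *regular* if, in addition, every convex set $V\subseteq\Sigma_t(q^n)$ satisfies

$$\mathbb P(\bar x^{n+1}\in V\mid\mathcal F_n)\ge\left(\frac{|V|}{(4\theta)^m|\Sigma_t(q^n)|}\right)^I.\tag{15}$$

**Lemma 3.** *There is $C_1=C_1(m,I,B,\tau,M)$ with the following property. If $t_n\le3t$ and $C_1\rho^{\min(r_{n-1},r_n)}\le t$, then iteration $n\ge1$ is accurate. If also $t_n\ge2t$, it is regular.*

*Proof.* The $h_i$ have uniformly bounded subgradients on $\mathcal K$. By (1) and the push-sum estimate,

$$e_h(\bar x^n,q^n)\le\frac1I\sum_ie_{h_i}(\bar x^n,s_i^n)=O\big(\max_i\|x_{(i)}^n-\bar x^n\|\big)=O(\rho^{r_{n-1}}).$$

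This bound does not require the selected subgradients of $G^-$ to be close to one another.

Also $\|q_{(i)}^n-q^n\|=O(\rho^{r_n})$. For $C_1$ large enough, the first part of (14) holds, and $\langle q_{(i)}^n-q^n,\cdot\rangle$ oscillates by at most $t$ on $\mathcal K$. Hence $\mathcal S_i^n\subseteq\Sigma_{4\theta t}(q^n)$, and convexity gives the second part of (14).

If $t_n\ge2t$, we also have $\Sigma_t(q^n)\subseteq\mathcal S_i^n$. A homothety about the minimizer of $U_q$ shows that

$$|\Sigma_{as}(q)|\le a^m|\Sigma_s(q)|\qquad(a\ge1,\ s>0).\tag{16}$$

So all $I$ independent draws fall in $V$ with probability at least the right side of (15). In that case their mean also lies in $V$. ∎

At an accurate iteration, $\bar x^n$ is $\max(\gamma_n,t)$-critical. Moreover, (2), (14) and strong convexity give

$$U(\bar x^{n+1})\le U(\bar x^n)-\gamma_n+\beta t,\qquad \|\bar x^{n+1}-\bar x^n\|\le\sqrt{2\gamma_n/\tau}+\sqrt{2\beta t/\tau}.\tag{17}$$

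The next lemma shows that the errors $\beta t$ cannot accumulate.

**Lemma 4 (No climbing).** *Let $H=66m\beta N$. If iterations $n,\dots,n'-1$ are accurate, then $U(\bar x^{n'})\le U(\bar x^n)+Ht$.*

*Proof.* The set $U(\mathcal C)$ lies in $N$ intervals of length $64m\beta t$. The levels $c$ for which $[c-\beta t,c]$ meets $U(\mathcal C)$ therefore have measure less than $Ht$. Choose a level $c\in[U(\bar x^n),U(\bar x^n)+Ht]$ that is not among them.

Suppose $U(\bar x^l)\le c$, where $n\le l<n'$. If $U(\bar x^l)<c-\beta t$, then (17) gives $U(\bar x^{l+1})\le c$. Otherwise $\bar x^l\notin\mathcal C$, so $\gamma_l>\beta t$, and (17) gives the same conclusion. Induction completes the proof. ∎

**Lemma 5 (Descent away from minimizers).** *There is $\pi=\pi(m,I,\theta,N)\in(0,1)$ with the following property. Suppose iterations $n,\dots,n+J-1$ are regular, and no local minimizer is within $d$-distance $R$ of $\bar x^n$. Given $\mathcal F_n$, with probability at least $\pi^J$ some $l\in\{n+1,\dots,n+J\}$ satisfies $U(\bar x^l)\le U(\bar x^n)-t/4$.*

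*Proof.* Put $c=U(\bar x^n)$. We first study a single regular iteration $l$. Write $q=q^l$ and $\Sigma=\Sigma_t(q)$, and let $y\in\mathcal K$ satisfy

$$U(y)<c+t/8,\qquad d(\bar x^l,y)\le1/50.$$

By (14) and the definition of $d$,

$$e_h(y,q)\le(1.01e^{1/50}-1)t\le t/8,\qquad\text{so}\qquad U_q(y)\le c+t/4.\tag{18}$$

We claim that, with conditional probability at least $\pi$,

$$U(\bar x^{l+1})\le c-t/4\qquad\text{or}\qquad d(\bar x^{l+1},y)\le1/100.\tag{19}$$

By (15), it is enough to find a convex set $V\subseteq\Sigma$ whose points satisfy (19), with $|V|/|\Sigma|$ bounded below in terms of $m$ and $R$. Let $z+E$ be the John ellipsoid of $\Sigma$, so that $|E|\ge m^{-m}|\Sigma|$.

*Case 1: $\min U_q\le c-t/2$.* Take $V=\Sigma_{t/4}(q)$. On $V$ we have $U\le U_q\le c-t/4$. By (16), $|V|\ge4^{-m}|\Sigma|$.

*Case 2: $e_h(x',q)>2t$ for some $x'\in z+\frac12E$.* By convexity, $e_h(\cdot,q)>2t$ on a closed half-space whose boundary contains $x'$. Let $V$ be the part of $x'+\frac12E$ in that half-space. Then $V\subseteq\Sigma$ and $|V|=2^{-m-1}|E|$. On $V$, (2) and (18) give $U\le\min U_q+t-2t\le c-3t/4$.

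*Case 3: neither of the above.* Since Case 1 fails, (18) gives $y\in\Sigma$. On the convex hull of $y$ and $z+\frac12E$, we then have $e_g(\cdot,q)\le t$ and $e_h(\cdot,q)\le2t$. This hull is a connected subset of $\mathcal C$, so its $d$-diameter is at most $R$. Take

$$V=y+\eta\big(z+\tfrac12E-y\big),\qquad\eta=e^{-R}/600.$$

Then $V\subseteq\Sigma$ and $|V|=(\eta/2)^m|E|$. By Lemma 1(b), every point of $V$ is within $d$-distance $1/100$ of $y$.

This proves the claim. If moreover $y\notin\mathcal C$, then (18) forces $e_g(y,q)>\beta t$, so Case 1 holds. The first alternative in (19) then has probability at least $\pi$ by itself.

Now take the chain $y_0=\bar x^n,\dots,y_r$ from Lemma 2. Whenever $d(\bar x^{n+j},y_j)\le1/100$ and $j<r$, apply the claim with $y=y_{j+1}$. With probability at least $\pi$, the iterate achieves the required decrease or advances along the chain. If it reaches the end of the chain, apply the claim with $y=y_r\notin\mathcal C$. At most $r+1\le J$ iterations are used. ∎

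**Proposition 1.** *There is $C_2=C_2(m,I,\tau,\theta,N)$ such that, for every finite or infinite interval $\mathcal W$ of regular iterations,*

$$\mathbb E\,\#\{n\in\mathcal W:\operatorname{dist}(\bar x^n,\mathcal M)>C_2\sqrt t\}\le C_2\,\Xi_t.$$

*The expectation is over the draws of the algorithm.*

*Proof.* Set

$$Z=\lceil256m(H+\beta)+H+1\rceil,\qquad W=4ZJ,$$

$$C'=2W\sqrt{2(Z+H+\beta)/\tau}+\sqrt{2e^R/\tau}.$$

Call $n$ *far* if $\operatorname{dist}(\bar x^n,\mathcal M)>C'\sqrt t$.

Suppose $n$ is far and $n,\dots,n+W-1\in\mathcal W$. We claim that, with conditional probability at least $\pi^W$, the value falls to $U(\bar x^n)-Zt$ or below within $W$ iterations. By Lemma 4 and (17), each step that ends above this level has $\gamma_l\le(Z+H+\beta)t$. Its length is therefore at most $2\sqrt{2(Z+H+\beta)t/\tau}$. Until the level is reached, the iterates thus remain farther than $\sqrt{2e^Rt/\tau}$ from $\mathcal M$ during these $W$ iterations. By Lemma 1(a), Lemma 5 can be applied $4Z$ times in succession, which proves the claim.

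By (17), $\gamma_n\le\Delta+\beta t$. Hence each $n\in\mathcal W$ determines a scale $s=2^jt\le T$, with $j\ge0$, such that $\max(\gamma_n,t)\in(s/2,s]$. The point $\bar x^n$ lies in an $s$-cell. There are at most $\Xi_t$ pairs of a scale and a cell. Fix one pair, and call a far index belonging to it a *visit*. The values of $U$ at all visits lie in an interval of length $64ms$.

Suppose first that $s\ge4(H+\beta)t$. After a visit $n$, (17) and Lemma 4 bound all later values in $\mathcal W$ by

$$U(\bar x^n)-s/2+\beta t+Ht\le U(\bar x^n)-s/4.$$

There are therefore at most $256m+1$ visits.

Suppose instead that $s<4(H+\beta)t$. Then $(Z-H)t>64ms$. By Lemma 4, a fall of $Zt$ after a visit rules out all further visits. Group the visits into trials: each trial starts at the first visit not yet covered and lasts $W$ iterations. By the claim, each trial that fits in $\mathcal W$ is the last with conditional probability at least $\pi^W$. At most one trial does not fit. The expected number of visits is thus at most $W(\pi^{-W}+1)$.

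Summing over all pairs proves the proposition, with $C_2=\max\{C',256m+1,W(\pi^{-W}+1)\}$. ∎

### 4.5. Proofs of the main results

**Proof of Theorem 2.** Fix data satisfying (13). For $t=2^{-k}$, let $\mathcal W_k=\{n:2t\le t_n\le3t\}$. By Assumption D, $\mathcal W_k$ is an interval with $\#\mathcal W_k/k\to\infty$, and $\rho^{\min(r_{n-1},r_n)}/t_n\to0$. For large $k$, Lemma 3 shows that the iterations in $\mathcal W_k$ are regular and that all later iterations are accurate.

For every large good $k$, Lemma 4 gives

$$\limsup_nU(\bar x^n)\le\liminf_nU(\bar x^n)+H2^{-k}.$$

Hence $U(\bar x^n)$ converges. Applying (17) with arbitrarily small $t$ shows that $\gamma_n\to0$ and $\|\bar x^{n+1}-\bar x^n\|\to0$. Likewise (14) gives $e_h(\bar x^n,q^n)\to0$.

The $q^n$ are bounded and the gaps are continuous on $\mathcal K\times\mathbb R^m$, so every limit point of $(\bar x^n)$ is critical. The critical set is finite and the steps tend to zero. Thus $\bar x^n$ converges to a point $x^*$. By the push-sum estimate, so does each $x_{(i)}^n$.

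For large good $k$, Proposition 1 and Markov's inequality show that some iterate in $\mathcal W_k$ lies within $C_22^{-k/2}$ of $\mathcal M$ with probability at least $1-C_2Nk/\#\mathcal W_k$. This probability tends to one. Almost surely, therefore, the event occurs for infinitely many $k$. Since $\mathcal M$ is finite, $x^*\in\mathcal M$. ∎

**Proof of Theorem 3.** Put $t=\epsilon^2/2$ and $N=\lceil3C_0/\delta\rceil$. For $C$ large enough, Lemma 3 makes every iteration $n\ge1$ regular, and $\|x_{(i)}^n-\bar x^n\|\le\epsilon$.

By Theorem 4, (12) and Markov's inequality, with probability at least $1-2\delta/3$ the data satisfy

$$N_{\beta t}\le N,\qquad \Xi_t\le N\log_2(2T/t).$$

For such data, apply Proposition 1 with $\mathcal W=\{1,2,\dots\}$. With conditional probability at least $1-\delta/3$, at most $3C_2\Xi_t/\delta$ indices satisfy $\operatorname{dist}(\bar x^n,\mathcal M)>C_2\sqrt t$. Enlarging $C$ gives the statement. ∎

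**Proof of Corollary 1.** Take $\theta=1$ in the definition of $T$, and put $\gamma_n=e_g(x^n,q^n)$. The point $x^n$ is $\gamma_n$-critical, and (2) gives $U(x^{n+1})\le U(x^n)-\gamma_n$. Each $s$-cell therefore contains at most $128m+1$ iterates with $\gamma_n\in(s/2,s]$. It follows that at most $(128m+1)\Xi_t$ iterates have $\gamma_n>t$. Now apply (12). ∎

**Proof of Corollary 2.** We use the following coupling. Let $Q$ be a closed ball whose interior meets $\mathcal K$. As long as the iterates and the sets $\Sigma_{\theta t_n}(q_{(i)}^n)$ stay in $Q$, the run is also a run for the feasible set $\mathcal K\cap Q$. Start such a truncated run at any fixed time $n_0$, and continue it by any admissible rule if these inclusions fail. Theorem 2 applies to it whenever Assumption C holds on $\mathcal K\cap Q$.

(a) While the iterates remain in a fixed ball, the $q_{(i)}^n$ remain bounded. By strong convexity, the sets $\Sigma_{\theta t_n}(q_{(i)}^n)$ remain in a larger fixed ball. Apply the coupling with a still larger ball $Q$, and take a countable union over the radii.

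(b) Where $r=Ax-b\ne0$, the map $(A,b)\mapsto\nabla F(x)=2A^\top r$ is a submersion. Indeed, the variation $\dot A=ru^\top$, $\dot b=\dot Ax$ changes it by $2\|r\|^2u$. The admissible triples $(A,b,x)$ with $x\in\mathcal K$ and $Ax\ne b$ can therefore be covered by countably many products $\mathcal D\times\operatorname{int}Q$, where $\mathcal D$ is a box and Assumption C holds on $\mathcal K\cap Q$ for data uniform on $\mathcal D$.

Suppose the run converges to $x^*\in\operatorname{int}Q$. The $q_{(i)}^n$ become equal asymptotically, so strong convexity shows that the union of the sets $\Sigma_{\theta t_n}(q_{(i)}^n)$ has diameter tending to zero. Its convex hull contains the next iterates, so it eventually lies in $Q$. Apply the coupling for each $\mathcal D$, $Q$ and $n_0$. ∎

## 5. Conclusions

For DC programs on a compact convex body with data satisfying Assumption C, random inexact solution of the convex subproblems yields convergence to local minimizers over any $B$-strongly connected sequence of digraphs. Both DC components may be nonsmooth, and they need no algebraic structure. The reason is that approximately critical points occupy, on average, boundedly many cells at each scale. This keeps the errors from accumulating and leaves a short way out of every region without a local minimizer. We do not know whether one communication round per iteration suffices, or whether the adapted sampling can be replaced by isotropic noise.
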